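# Detection of Structural Breaks in Big Gaussian VAR Models With No Stationary Segments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Guarantees for break detection in high-dimensional vector autoregressions (VAR) rest on long stretches over which the whole system is stationary. A large network whose edges change at their own times may have no such stretches. This article determines the cost of locating the breaks of individual coefficients when the other coefficients and the noise covariance may change at *every* time point. We assume a Gaussian process of fixed order whose trajectory has a covariance matrix with eigenvalues bounded away from zero and infinity. Consider coefficients whose own breaks have size at least $\kappa\le1/2$ and spacing at least $\Delta$, and whose equation involves at most $k$ other regressors between two of these breaks. For fixed $k$, with $p$ series of length $n$, the threshold for consistent localization is
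$$\Delta\kappa^2\asymp\log^k(1/\kappa)\,\log(np/\Delta).$$
A block procedure attains it, and a matching lower bound shows that the power $k$ is exact. When $k$ grows, the required spacing is exponential in $k$. The procedure takes time $np^{O(k)}$, and an exponent proportional to $k$ is necessary under the conjectured hardness of sparse noisy parity.

**KEYWORDS:** Block segmentation; High-dimensional time series; Incidental parameters; Minimax lower bounds; Structural breaks

## 1. Introduction

VAR models describe networks of lagged interactions in economics and neuroscience, and such networks change over time. The usual response is to assume piecewise stationarity, so that all parameters stay fixed between a few common break points. This assumption becomes harder to defend as the system grows. If thousands of edges each change occasionally, some edge is always changing. Coefficients and volatilities may also move continually (Primiceri 2005). The analyst still wants to know which connection changed, and when.

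Existing theory can be grouped by how it limits the variation of the parameters. The first group requires long stationary segments. Safikhani and Shojaie (2022) used a fused lasso with screening. Wang et al. (2019) used dynamic programming, under a spacing condition that is polynomial in the sparsity. Cho et al. (2024) allowed latent factors, Enikeeva, Klopp, and Rousselot (2023) studied low rank transitions, and Sun, Karmakar, and Michailidis (2026) treated mean shifts. Safikhani, Bai, and Michailidis (2021), the starting point of this article, accelerated detection with a block segmentation scheme (BSS). They singled out minimum spacing as the limitation common to all detection methods. They also held the noise covariance fixed, out of concern that simultaneous changes in covariance and transition matrices could destroy identifiability.

A second group allows continual variation, provided it is smooth (Ding, Qiu, and Chen 2017) or of order $n^{-1/2}$ (Li and Müller 2009). Lopez-Ramos et al. (2018) proposed a penalized estimator for breaks confined to a few edges. We know of no earlier guarantee for locating the breaks of a VAR coefficient when the remaining parameters make arbitrary jumps at every step.

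This article provides such a guarantee and shows that its rate is optimal. We work with Gaussian processes under a two-sided eigenvalue bound. Spacing is imposed only on the coefficient under study, whose equation may involve $k$ other regressors of unknown identity. For independent mean shift sequences, the threshold is $\Delta\kappa^2$ of the order of the logarithm of the number of candidate segments (see Verzelen et al. 2023 for one sequence). We establish three results.

1. For fixed $k$, giving up stationarity multiplies this threshold by $\log^k(1/\kappa)$, up to constants.
2. For fixed $\kappa$, the cost is exponential in $k$. When $\Delta\ge\log^2(np)$, the largest tolerable $k$ is of order $\log\Delta$.
3. Any method that works near the threshold also detects $k$-sparse noisy parities.

The statistical lower bounds persist with identity noise covariance, provided $p$ is large enough.

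The main difficulty is that each observation brings its own nuisance parameters, as in Neyman and Scott (1948), so they cannot be estimated. Pooled least squares then mixes the variation of one coefficient into the estimate of another, as in the contamination bias of Goldsmith-Pinkham, Hull, and Kolesár (2024). We instead emphasize the times at which the other regressors are near zero, when their coefficients have no effect.

Several ingredients are borrowed. Identification from thin sets is familiar in econometrics (Khan and Tamer 2010; Graham and Powell 2012). Nearly parametric rates for very smooth densities are classical (Davis 1975; see Kim 2014 for normal mixtures). Comparing a candidate neighborhood with its enlargements follows Bresler, Mossel, and Sly (2013). The lower bounds use Fejér polynomials and beta–gamma independence (Lukacs 1955).

Section 2 formulates the model and Section 3 describes the procedure. Section 4 states the upper and lower bounds, with computation treated in Section 4.1. Section 5 gives an example on which least squares fails, and Section 6 concludes. Technical lemmas are in Appendix A and proofs of the main results are in Appendix B.

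## 2. Model Formulation

We observe $y_{1-q},\dots,y_n\in\mathbb R^p$ with
$$y_t=\Phi_tY_{t-1}+\Sigma_t^{1/2}\epsilon_t,\qquad Y_{t-1}=(y_{t-1}',\dots,y_{t-q}')',\qquad t=1,\dots,n.\tag{1}$$
The $\epsilon_t$ are independent $N(0,I_p)$ vectors, and $Y_0$ is centered Gaussian and independent of them. The matrices $\Phi_t=(\Phi_t^{(1)}\cdots\Phi_t^{(q)})\in\mathbb R^{p\times pq}$ and $\Sigma_t$ are deterministic and unknown, and may differ at every $t$. Random parameter paths independent of the noise and of $Y_0$ are covered by conditioning.

The recursion continues through parameter changes. Safikhani, Bai, and Michailidis (2021) instead concatenate independent stationary pieces, a convention that would leave no dynamics when segments have length one.

Fix an entry $(i,j)$ and write $\phi_t=\Phi_t(i,j)$. Its *companions* on an interval $I$ are the indices $j'\ne j$ such that $\Phi_t(i,j')\neq0$ for some $t\in I$. Its *break points* form the set $\mathcal A_{ij}=\{2\le t\le n:\phi_t\ne\phi_{t-1}\}$. The objective is to estimate $\mathcal A_{ij}$ for all entries with few companions and well separated breaks.

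*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We use the symmetric Hausdorff distance $d_H$, which is zero for two empty sets and infinite if exactly one set is empty. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Throughout, $k\ge1$ and $\Delta\ge1$ are integers, $pq\ge2k+1$, $0<\kappa\le1/2$, and
$$L=\log(1/\kappa).$$
Positive constants $c,C$ may change from line to line.

## 3. A Zero-Anchored Block Algorithm

As in BSS, we divide time into blocks $B_l=\{(l-1)b+1,\dots,lb\}$, for $l=1,\dots,\lfloor n/b\rfloor$. The parameters are not treated as constant within a block. The zero-anchored block (ZAB) algorithm applies the following three steps to each entry $(i,j)$.

**Weighting Step.** For a tuning parameter $M>0$, define on $\mathbb R^{2k}$ the Fourier kernel
$$K(z)=(2\pi)^{-k}\int_{\|\omega\|^2\le2M}\cos(\omega'z)\,d\omega.\tag{2}$$
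Let $U\subset\{1,\dots,pq\}\setminus\{j\}$ have $2k$ elements. Put $v_t=y_{t,i}$, $x_t=Y_{t-1,j}$ and $z_t=Y_{t-1,U}$, and compute
$$\widehat\phi_l(U)=\frac{\sum_{t\in B_l}v_tx_tK(z_t)}{\sum_{t\in B_l}x_t^2K(z_t)}.\tag{3}$$
The ratio is set to zero if its denominator vanishes. Against Gaussian densities, $K$ acts almost as a point mass at the origin. If $U$ contains all companions, (3) is therefore a regression of $v_t$ on $x_t$ with the other terms of the equation removed.

**Max–Min Step.** Since the companions are unknown, set
$$\widehat\phi_l=\max_{|S|=k}\ \min_{U\supset S,\ |U|=2k}\widehat\phi_l(U),\tag{4}$$
where neither $S$ nor $U$ contains $j$.

**Screening Step.** Flag each index $l\in\{2,\dots,\lfloor n/b\rfloor-1\}$ for which
$$|\widehat\phi_{l+1}-\widehat\phi_{l-1}|>\kappa/2.$$
For every maximal run of consecutive flagged indices, report the time $lb$, where $l$ is the first index of the run. Denote the set of reported times by $\widehat{\mathcal A}_{ij}$.

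*Remark 1.* The algorithm does not estimate the companions, their coefficients or the noise covariance. Step (4) uses only the fact that any candidate set can be enlarged to contain the true one.

## 4. Consistency and Optimality of the ZAB Estimator

The first assumption concerns the process. The other two concern a single entry.

**A1.** The covariance matrix of $(y_{1-q}',\dots,y_n')'$ has all its eigenvalues in $[1/\Lambda,\Lambda]$.

**A2.** Write $\mathcal A_{ij}=\{t_1<\dots<t_m\}$, where $m\ge0$, and set $t_0=1$ and $t_{m+1}=n+1$. The entry has at most $k$ companions on each segment $[t_r,t_{r+1})$.

**A3.** Each of these segments has length at least $\Delta$, and $|\phi_{t_r}-\phi_{t_r-1}|\ge\kappa$ for $r=1,\dots,m$.

An entry satisfying A2 and A3 is called *regular*.

Assumption A1 is the nonstationary form of the spectral density bounds of Basu and Michailidis (2015). For example, suppose that $\sum_l\sup_t\|\Phi_t^{(l)}\|\le\rho<1$, and that $\operatorname{cov}(Y_0)$ and all $\Sigma_t$ have eigenvalues in $[a_1,a_2]\subset(0,\infty)$. The trajectory is obtained from the initial values and the noise by a matrix $(I-B)^{-1}$ with $\|B\|\le\rho$. Its covariance therefore has eigenvalues in $[a_1/(1+\rho)^2,\ a_2/(1-\rho)^2]$, however quickly the parameters move. Assumption A2 restricts only the support of row $i$, and the other rows may be dense. Assumption A3 involves the breaks of no other parameter.

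The first result shows that each block estimate is close to the range of its own coefficient.

**Theorem 1.** Suppose A1 holds, and let $\eta,\alpha\in(0,1/2]$. Choose $M=4\Lambda\{k+\log(24\Lambda^3/\eta)\}$ and $b\le n$ with
$$b\ge\Big\{C\Big(1+\frac{\log(1/\eta)}k\Big)\Big\}^k\eta^{-2}\log\frac{np}{\alpha b},$$
where $C$ depends only on $\Lambda$ and $q$. With probability at least $1-\alpha$,
$$\min_{t\in B_l}\phi_t-\eta\le\widehat\phi_l\le\max_{t\in B_l}\phi_t+\eta\tag{5}$$
for every entry and every block on which that entry has at most $k$ companions.

The next theorem gives the number and the locations of the breaks.

**Theorem 2.** Suppose A1 holds, and let $\alpha\in(0,1/2]$. Choose $M$ as above with $\eta=\kappa/5$, and choose $b$ such that
$$\Big\{C\Big(1+\frac Lk\Big)\Big\}^k\kappa^{-2}\log\frac{np}{\alpha b}\ \le\ b\ \le\ \frac\Delta4,\tag{6}$$
where $C$ depends only on $\Lambda$ and $q$. With probability at least $1-\alpha$, every regular entry satisfies
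$$|\widehat{\mathcal A}_{ij}|=|\mathcal A_{ij}|\qquad\text{and}\qquad d_H(\widehat{\mathcal A}_{ij},\mathcal A_{ij})\le b.$$

The first factor in (6) comes from the variance of the kernel. The next result shows that every procedure incurs such a factor.

**Theorem 3.** There are absolute positive constants $c,C,\Lambda_0,\kappa_0$ for which the following holds. Set $d=2k+2$ and
$$\psi=\max\Big\{e^{ck},\Big(\frac{cL}k\Big)^k\Big\},\qquad N=\Big\lfloor\frac pd\Big\rfloor\Big\lfloor\frac n{4\Delta}\Big\rfloor,\qquad h=\big\lfloor c\,\psi\,\kappa^{-2}\log N\big\rfloor,$$
and assume $N\ge2$.

(a) For any estimators $\widetilde{\mathcal A}_{ij}$, there is a model (1) satisfying A1 with $\Lambda=\Lambda_0$ under which
$$\mathbb P\Big(\max_{(i,j)\text{ regular}}d_H(\widetilde{\mathcal A}_{ij},\mathcal A_{ij})\ge\tfrac12\min(\Delta,h)\Big)\ge1-e^{-\sqrt N/4}.$$

(b) Suppose $\kappa\le\kappa_0$, and replace $d$ by $\lceil C^k\kappa^{-3}\rceil$. Then the model in (a) can be chosen with $\Sigma_t=I_p$ for all $t$ and at most $2k+1$ nonzero entries in each row of each $\Phi_t$.

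Call a sequence of procedures *consistent* if the maximum in Theorem 3, divided by $\Delta$, tends to zero in probability, uniformly over the models satisfying A1.

**Corollary 1.** Fix $q$ and $\Lambda\ge\Lambda_0$, and let $p\ge2k+2$ and $n\ge8\Delta$.

(a) Let $k$ be fixed. Suitably tuned, ZAB is consistent if
$$\frac{\Delta\kappa^2}{\log^k(1/\kappa)\,\log(np/\Delta)}\to\infty.$$
No procedure is consistent if this ratio stays below a constant $c_k>0$.

(b) Let $\kappa$ be fixed, $\Delta\to\infty$ and $\Delta\ge\log^2(np)$. Suitably tuned, ZAB is consistent if $k\le c\log\Delta$. No procedure is consistent if $k\ge C\log\Delta$. The constants depend only on $\kappa$, $\Lambda$ and $q$.

*Remark 2.* For fixed $k$, Theorem 2 with $\alpha=1/(np)$ gives localization error $O(\kappa^{-2}L^k\log(np))$ whenever $\Delta$ exceeds a constant multiple of this quantity. By Theorem 3, the rate is minimax optimal when also $\log(np/\Delta)\asymp\log(np)$. For general $k$, the first factor in (6) and $\psi$ agree up to $C^k$, and both have logarithm of order $k\log(2+L/k)$.

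*Remark 3.* Theorems 1 and 2 address the identifiability concern described in Section 1. Under A1, changes in the noise covariance can neither hide nor imitate a break of a regular entry. Some eigenvalue condition is needed. Without one, the proof of Lemma 7 gives mixtures of models with different values of $\phi_t$ and exactly the same law, even for $k=1$.

*Remark 4.* When the whole system has long stationary segments, the methods of Section 1 remain preferable. They pool evidence across entries, and they allow the sparsity to grow as a power of the spacing. Corollary 1(b) shows that this tolerance is lost without stationarity.

### 4.1. Computational Complexity Considerations

For fixed $k$ and $q$, ZAB uses $O(np^{2k})$ kernel evaluations and arithmetic operations per entry. Lasso-based methods have an exponent that does not depend on the sparsity, so it is natural to ask whether the search over subsets can be avoided.

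In the *$k$-sparse noisy parity problem*, one receives independent pairs $(\sigma,\ell)$, where $\sigma$ is uniform on $\{\pm1\}^{p-2}$ and $\ell\in\{\pm1\}$. Under the null, $\mathbb E[\ell\mid\sigma]=0$. Under the alternative, $\mathbb E[\ell\mid\sigma]=\frac12\prod_{l\in S}\sigma_l$ for an unknown set $S$ of size $k$. To our knowledge, all available algorithms take time $p^{\Omega(k)}$ (see Valiant 2015), and this is conjectured to be necessary.

**Theorem 4.** For every $k$ there is $\kappa_k>0$ with the following property. Let $\kappa\le\kappa_k$, $\Delta\le\kappa^{-3}$, $n=2\Delta$ and $q=1$. Suppose an algorithm decides whether $\mathcal A_{12}$ is empty, with error probability at most $1/4$, whenever A1 holds with $\Lambda=3$ and entry $(1,2)$ is regular. Then the $k$-sparse noisy parity problem with $\Delta$ samples can be solved with error probability at most $1/3$, using one call to the algorithm and $O(p\Delta)$ further arithmetic operations and draws from fixed univariate distributions.

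For example, take $\kappa=(\log p)^{-2}$ and $\Delta=\lfloor\kappa^{-3}\rfloor$. This spacing is above the statistical threshold, so ZAB succeeds for large $p$. Under the conjecture, every successful algorithm needs time $p^{\Omega(k)}$.

## 5. Comparison With Least Squares Methods

An exact example shows why a new estimator is needed. Take $p=3$ and $q=1$. Let $y_{t,1}$ and $y_{t,2}$ be serially independent, with unit variances and correlation $(-1)^t/2$. Let
$$y_{t+1,3}=\pm\tfrac12(-1)^t\,y_{t,2}+\epsilon_{t+1,3},$$
with the plus sign in the first half of the sample and the minus sign in the second. Assumption A1 holds, and entry $(3,1)$ is identically zero with one companion.

Average the second moments over a window of even length inside either half. The first two series are then uncorrelated, and the averages of $\mathbb Ey_{t+1,3}y_{t,1}$, $\mathbb Ey_{t+1,3}y_{t,2}$ and $\mathbb Ey_{t+1,3}^2$ are $\pm1/4$, $0$ and $5/4$. These are the second moments of the stationary model
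$$y_{t+1,3}=\pm\tfrac14\,y_{t,1}+\sqrt{19/16}\;\epsilon_{t+1,3}.$$
Least squares on long blocks therefore reports a break of size $1/2$ in an edge that never exists. By Theorem 2 with $k=1$, ZAB reports no break in this entry with probability tending to one.

## 6. Concluding Remarks

For well conditioned Gaussian VAR models with a fixed number $k$ of companions, the breaks of a coefficient can be located without any stationary segment. The statistical cost is a factor $\log^k(1/\kappa)$. The main obstacle is the size of the equation, since the required spacing grows exponentially with $k$.

The study is theoretical, and its constants have not been optimized. The procedure takes $k$, $\kappa$ and $\Lambda$ as inputs, and its rate relies on the smoothness of Gaussian densities. Theorem 3(b) uses auxiliary rows whose supports change over time, and Theorem 4 uses a varying noise covariance. We do not know whether these barriers persist when the noise covariance and the supports of all rows are fixed.

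## Appendix A: Technical Lemmas

Constants in Lemmas 2 and 3 depend only on $\Lambda$ and $q$. Those in Lemmas 4–7 are absolute.

**Lemma 1** (Chen, Dafnis, and Paouris 2015, Theorem 1(i)). Let $X_1,\dots,X_b$ be jointly Gaussian centered vectors with joint covariance $T=(T_{st})$. If $T\preceq P\operatorname{diag}(T_{11},\dots,T_{bb})$ for a number $P\ge1$, then for all nonnegative measurable $f_t$,
$$\mathbb E\prod_tf_t(X_t)\le\prod_t\{\mathbb Ef_t(X_t)^P\}^{1/P}.$$

Put $V=M^k/k!$. The ball in (2) has volume $(2\pi)^kV$. Hence $|K|\le V$, and Plancherel's identity gives $\int K^2=(2\pi)^kV$.

**Lemma 2.** Let $(u,x,z)$ be centered Gaussian, with $u=x$ allowed. Suppose $u$ and $x$ have variance at most $\Lambda$, and $\Gamma=\operatorname{cov}(z)\in\mathbb R^{2k\times2k}$ has eigenvalues in $[1/\Lambda,\Lambda]$. With $D=(\det\Gamma)^{-1/2}$,
$$|\mathbb E[uxK(z)]-D\operatorname{cov}(u,x\mid z)|\le3\Lambda D\,2^{k/2}e^{-M/(4\Lambda)},\tag{7}$$
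$$\mathbb E[K(z)^2e^{|ux|/(8\Lambda)}]\le\sqrt2\,\Lambda^kV.\tag{8}$$

*Proof.* Let $c_u=\operatorname{cov}(z,u)$, $c_x=\operatorname{cov}(z,x)$ and $f(\omega)=\operatorname{cov}(u,x)-(c_u'\omega)(c_x'\omega)$. Differentiating the Gaussian characteristic function gives
$$\mathbb E[ux\cos(\omega'z)]=f(\omega)e^{-\omega'\Gamma\omega/2}.$$
Therefore, with $\omega\sim N(0,\Gamma^{-1})$,
$$\mathbb E[uxK(z)]=D\,\mathbb E[f(\omega)1\{\|\omega\|^2\le2M\}].$$
We have $\mathbb Ef(\omega)=\operatorname{cov}(u,x\mid z)$. Since $c_u'\Gamma^{-1}c_u$ and $c_x'\Gamma^{-1}c_x$ are at most $\Lambda$, we also have $(\mathbb Ef^2)^{1/2}\le3\Lambda$. Finally,
$$\mathbb P(\|\omega\|^2>2M)\le\mathbb P(\chi^2_{2k}>2M/\Lambda)\le2^ke^{-M/(2\Lambda)}.$$
The Cauchy–Schwarz inequality gives (7).

For (8), let $s=z'\Gamma^{-1}z$. Given $z$, the variable $u$ is Gaussian with squared mean at most $\Lambda s$ and variance at most $\Lambda$. Thus $\mathbb E[e^{u^2/(8\Lambda)}\mid z]\le\sqrt2e^{s/4}$. The same holds for $x$, and by convexity it holds with $|ux|$ in place of $u^2$. Multiply by $K(z)^2$ and by the density $(2\pi)^{-k}De^{-s/2}$, integrate, and use $D\le\Lambda^k$. ∎

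**Lemma 3.** Suppose A1 holds. In the notation of (3), let $W_t=u_tx_tK(z_t)$, where either $u_t=v_t$ for all $t$ or $u_t=x_t$ for all $t$. For $0<\zeta\le1$,
$$\mathbb P\Big(\Big|\sum_{t\in B_l}(W_t-\mathbb EW_t)\Big|>b\zeta\Big)\le2\exp\Big(-\frac{cb\zeta^2}{\Lambda^kV}\Big).$$

*Proof.* If $|\lambda|\le1/(16\Lambda V)$, then $|\lambda W_t|\le|u_tx_t|/(16\Lambda)$. It follows that
$$W_t^2e^{|\lambda W_t|}\le CK(z_t)^2e^{|u_tx_t|/(8\Lambda)}.$$
By (8) and the inequality $e^a\le1+a+a^2e^{|a|}/2$,
$$\log\mathbb Ee^{\lambda(W_t-\mathbb EW_t)}\le C\Lambda^kV\lambda^2.$$

Each vector $(v_t,x_t,z_t)$ consists of distinct coordinates of the trajectory, so its covariance is at least $I/\Lambda$. Each coordinate appears in at most $q+1$ of these vectors, so their joint covariance is at most $(q+1)\Lambda I$. Lemma 1 applies with $P=(q+1)\Lambda^2$ and gives
$$\log\mathbb E\exp\Big\{\lambda\sum_{t\in B_l}(W_t-\mathbb EW_t)\Big\}\le CPb\Lambda^kV\lambda^2\qquad\text{for }|\lambda|\le\frac1{16P\Lambda V}.$$
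Apply Markov's inequality with $\lambda=\pm c\zeta/(\Lambda^kV)$. ∎

The remaining lemmas serve the lower bounds.

**Lemma 4.** Let $\epsilon\sim N(0,1)$ be independent of $(X,\mu_0,\mu_1)$, and let $P_i$ be the law of $(X,\mu_i+\epsilon)$. Then
$$H^2(P_0,P_1)\le C\big\{\mathbb E(\mathbb E[\mu_1-\mu_0\mid X])^2+\mathbb E\mu_0^4+\mathbb E\mu_1^4\big\}.$$

*Proof.* The marginal of $X$ is common, so by conditioning we may take $X$ constant. We use $H^2(N(a,1),N(a',1))\le(a-a')^2/4$.

For $\mu\in\{\mu_0,\mu_1\}$, put $\bar\mu=\mu1\{|\mu|\le1\}$ and $\nu=\bar\mu-\mathbb E\bar\mu$, and let $\tilde\nu$ be an independent copy of $\nu$. Pass from $\mu+\epsilon$ to $\bar\mu+\epsilon$, then to $\mathbb E\bar\mu+\epsilon$, and then to $\mathbb E\mu+\epsilon$. The three squared Hellinger distances are at most
$$2\mathbb P(|\mu|>1),\qquad\mathbb Ee^{\nu\tilde\nu}-1\le C(\mathbb E\nu^2)^2,\qquad(\mathbb E\mu^2)^2/4.$$
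The middle quantity is the chi-squared divergence, and its bound uses $\mathbb E\nu=0$ and $|\nu|\le2$. All three are at most $C\mathbb E\mu^4$. The triangle inequality completes the proof. ∎

**Lemma 5.** Let $\lambda$ have density proportional to $\lambda^{-r/2}$ on $[1,2]$, and let $Z\mid\lambda\sim N(0,I_r/\lambda)$. Put $s=\|Z\|^2/2$ and $F(s)=\int_1^2e^{-us}du$. Let $\nu$ be a finite signed measure on $[1,2]$ of total mass zero, and let $G(\lambda)=\nu([1,\lambda])/2$. Then
$$\|Z\|^2\,\mathbb E[G(\lambda)\mid Z]=\frac1{F(s)}\int e^{-us}\,\nu(du).$$

*Proof.* The conditional density of $\lambda$ is $e^{-\lambda s}/F(s)$. By Fubini's theorem,
$$s\int_1^2\nu([1,\lambda])e^{-\lambda s}d\lambda=\int(e^{-us}-e^{-2s})\,\nu(du).$$
The term $e^{-2s}$ integrates to zero. ∎

A *one-step mixture with coefficient $\theta$* is the law of a pair $(X,v)$ generated as follows. Draw random parameters $(\Gamma,a)$, draw $X=(x,Z)\sim N(0,\Gamma)$ in $\mathbb R^{1+2k}$, and set
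$$v=\theta x+a'Z+\epsilon,$$
with independent $\epsilon\sim N(0,1)$. We require that $a$ is supported on a nonrandom set of $k$ indices, that $\|a\|\le\Lambda_1$, and that $\Gamma$ has eigenvalues in $[1/\Lambda_1,\Lambda_1]$. Here $\Lambda_1$ is a sufficiently large absolute constant.

**Lemma 6.** If $L\ge80k$, there are one-step mixtures $P_0,P_1$ with coefficients $0,\kappa$ such that
$$H^2(P_0,P_1)\le C\kappa^2(160ek/L)^k.$$

*Proof.* We choose nuisance parameters that imitate the term $\kappa x$ except when $Z$ is near zero.

*Step 1: a polynomial.* Put $r=\lfloor L/(20k)\rfloor\ge4$ and $m=kr$. With $T_r$ the Chebyshev polynomial, define
$$Q(u)=\Big\{\frac{1-T_r(u)}{r^2(1-u)}\Big\}^k=\sum_{l=0}^mq_lu^l.$$
At $u=\cos\vartheta$, the expression in braces equals $\sin^2(r\vartheta/2)/\{r^2\sin^2(\vartheta/2)\}$. Hence $Q(1)=1$, and on $[-1,1]$,
$$0\le Q(u)\le\min\Big\{1,\frac2{r^2(1-u)}\Big\}^k.$$
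The Chebyshev coefficients of $Q$ are at most 2 in absolute value. By the three-term recursion, the absolute coefficients of $T_l$ sum to at most $3^l$. Thus $\sum_l|q_l|\le3^{m+1}$.

Let $s_0=2k/r$. Since $1-e^{-s/m}\ge s/(m+s)$, for $s>0$ we have
$$Q(e^{-s/m})\le(1+s/m)^k\min(1,s_0/s)^k\le e^{s/4}\min(1,s_0/s)^k.\tag{9}$$

*Step 2: the law of $Z$.* Take $(\lambda,Z)$ as in Lemma 5, in dimension $2k$. Let $\nu$ be Lebesgue measure on $[1,2]$ minus point masses $q_l$ at $1+l/m$. Its total mass is zero. Since $m\le L/20$,
$$|G|\le2\cdot3^m\le2\kappa^{-1/16}.$$
By Lemma 5,
$$R(Z):=1-\|Z\|^2\,\mathbb E[G(\lambda)\mid Z]=e^{-s}Q(e^{-s/m})/F(s).$$
The density of $s$ is at most $2^ks^{k-1}F(s)/(k-1)!$, and $F(s)\ge e^{-s}/(1+s)$. Using (9) and $(1+s)e^{-s/2}\le2$,
$$\mathbb ER(Z)^2\le\frac{2^{k+1}}{(k-1)!}\int_0^\infty s^{k-1}\min(1,s_0/s)^{2k}\,ds=\frac{4(2s_0)^k}{k!}\le4\Big(\frac{4e}r\Big)^k.\tag{10}$$

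*Step 3: the two mixtures.* Let $\delta=\kappa^{1/16}$. Independently draw $\beta\sim N(0,\delta^2I_{2k})$ and $\tilde\epsilon\sim N(0,1)$, and set
$$x=\beta'Z+\tilde\epsilon,\qquad a=\kappa\{1+G(\lambda)/\delta^2\}\beta.$$
Split $a=(a_1,a_2)$ and $Z=(Z_1,Z_2)$ into halves of length $k$, and define
$$\mu_0=a_1'Z_1,\qquad\mu_1=\kappa x-a_2'Z_2.$$
Each equation $v=\mu_i+\epsilon$ has $k$ companions, and $\mu_1-\mu_0=\kappa x-a'Z$.

Given $Z$, the variable $\lambda$ is independent of $(\beta,x)$. Also,
$$\mathbb E[\beta'Z\mid x,Z]=\frac{x\,\delta^2\|Z\|^2}{1+\delta^2\|Z\|^2}.$$
Consequently,
$$\mathbb E[\mu_1-\mu_0\mid x,Z]=\frac{\kappa\,x\,R(Z)}{1+\delta^2\|Z\|^2}.$$
Since $\mathbb E[x^2\mid Z]=1+\delta^2\|Z\|^2$, this has second moment at most $\kappa^2\mathbb ER(Z)^2$.

Given $(\lambda,Z)$, each $a_i'Z_i$ is centered Gaussian with standard deviation at most $3\kappa^{7/8}\|Z\|$. As $\mathbb E\|Z\|^4\le8k^2$ and $k\le L$, we get $\mathbb E\mu_i^4\le Ck^2\kappa^{7/2}\le C\kappa^3$. Lemma 4 and (10) now give
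$$H^2\le C\{\kappa^2(4e/r)^k+\kappa^3\}.\tag{11}$$

*Step 4: bounded parameters.* Replace $\beta$ by zero whenever $\|\beta\|>1$. This event has probability at most $2^k\exp(-\kappa^{-1/8}/4)\le C\kappa^3$, so (11) still holds. Now $\|a\|\le3$, and the covariance of $(x,Z)$ given $(\lambda,\beta)$ has eigenvalues in $[1/8,4]$. Both laws are therefore one-step mixtures. The result follows from $r\ge L/(40k)$ and $(L/k)^k\le e^L=1/\kappa$. ∎

**Lemma 7.** For all $k\ge1$ and $\kappa\le1/2$, there are one-step mixtures $P_0,P_1$ with coefficients $0,\kappa$ such that
$$H^2(P_0,P_1)\le C\kappa^2e^{-ck}.$$

*Proof.* We use only $k$ coordinates $z$ of $Z$, and take the others to be independent standard normal. Draw independently
$$B\sim\operatorname{Beta}(k/4,k/4),\quad R\sim\chi^2_{k/2}/k,\quad\zeta,\tilde\zeta\sim N(0,I_k),\quad\tilde\epsilon\sim N(0,1).$$
Define
$$z=\sqrt B\,\zeta,\qquad\beta=\sqrt{\frac{1-B}{kB}}\,\tilde\zeta,\qquad\xi_0=\beta'z,\qquad\xi_1=\sqrt R\,\tilde\epsilon,\qquad x=\xi_0+\xi_1.$$
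By beta–gamma independence, $B\|\zeta\|^2$ and $(1-B)\|\zeta\|^2$ are independent $\chi^2_{k/2}$ variables. They are independent of $\zeta/\|\zeta\|$. Moreover, $\tilde\zeta'\zeta/\|\zeta\|$ is standard normal and independent of $(B,\zeta)$. It follows that $z,\xi_0,\xi_1$ are independent, and that $\xi_0$ and $\xi_1$ have the same law.

Take
$$\mu_0=\kappa\xi_0=\kappa\beta'z,\qquad\mu_1=\kappa\xi_1=\kappa x-\kappa\beta'z.$$
Exchanging $\xi_0$ and $\xi_1$ shows that $(x,z,\mu_0+\epsilon)$ and $(x,z,\mu_1+\epsilon)$ have exactly the same law.

To bound the parameters, replace $(B,R,\beta)$ by $(1,1,0)$ unless $B\ge1/4$, $1/4\le R\le1$ and $\|\tilde\zeta\|^2\le2k$. By Chernoff bounds for gamma variables, the replacement has probability $\tau\le Ce^{-ck}$. Afterward $\|\beta\|^2\le6$, so we obtain one-step mixtures with $H^2(P_0,P_1)\le4\tau$.

It remains to gain the factor $\kappa^2$. For the modified variables, put $W=\xi_1-\xi_0$ and $f(X)=\mathbb E[W\mid X]$. The laws $\pi_\pm$ of $(X,\pm W)$ agreed before the replacement, so $\int|d\pi_+-d\pi_-|\le4\tau$. By the Cauchy–Schwarz and Jensen inequalities,
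$$2\mathbb Ef^2=\int f(X)\,w\;d(\pi_+-\pi_-)\le(2\mathbb EW^4)^{1/2}(4\tau)^{1/2}\le C\sqrt\tau.$$
Lemma 4 gives $H^2\le C(\kappa^2\sqrt\tau+\kappa^4)$. Use this bound if $\kappa^2\le\sqrt\tau$, and the bound $4\tau$ otherwise. In both cases $H^2\le C\kappa^2\sqrt\tau$. ∎

## Appendix B: Proofs of the Main Results

**Proof of Theorem 1.** Fix an entry and a block on which it has at most $k$ companions. Choose a set $S^*$ of size $k$ that contains them and excludes $j$. Fix $U\supset S^*$.

Since $v_t$ equals $\phi_tx_t$ plus a linear function of $z_t$ plus independent noise,
$$\operatorname{cov}(v_t,x_t\mid z_t)=\phi_t\operatorname{var}(x_t\mid z_t).$$
By A1, $\operatorname{var}(x_t\mid z_t)\ge1/\Lambda$. Hence $\phi_t^2/\Lambda\le\operatorname{var}(v_t)\le\Lambda$, so $|\phi_t|\le\Lambda$. Set
$$w_t=\{\det\operatorname{cov}(z_t)\}^{-1/2}\operatorname{var}(x_t\mid z_t)\ge\Lambda^{-k-1},\qquad\gamma=\eta/(8\Lambda).$$
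With the stated $M$, inequality (7) gives
$$|\mathbb E[v_tx_tK(z_t)]-\phi_tw_t|\le\gamma w_t,\qquad|\mathbb E[x_t^2K(z_t)]-w_t|\le\gamma w_t.$$

Apply Lemma 3 with $\zeta=\gamma\Lambda^{-k-1}$ to both sums in (3). Take a union bound over blocks, entries and sets $U\supset S^*$. The total failure probability is at most
$$4\,\frac nb\,p^2q\,(pq)^k\exp\Big(-\frac{cb\eta^2}{\Lambda^{3k}V}\Big).$$
Since $V\le(eM/k)^k$, the condition on $b$ makes this at most $\alpha$.

Outside the failure event, put $w=\sum_{t\in B_l}w_t$ and $\bar\phi=\sum_{t\in B_l}w_t\phi_t/w$. The numerator and denominator of (3) equal $w(\bar\phi+e_1)$ and $w(1+e_2)$, where $|e_1|,|e_2|\le2\gamma$. Thus
$$|\widehat\phi_l(U)-\bar\phi|\le\frac{2\gamma(1+\Lambda)}{1-2\gamma}\le\eta.$$
As $\bar\phi$ is a convex combination of the $\phi_t$, the estimate $\widehat\phi_l(U)$ satisfies (5) for every $U\supset S^*$.

Taking $S=S^*$ in (4) gives the lower bound in (5). For the upper bound, every $S$ has an admissible superset $U\supset S\cup S^*$, and the inner minimum in (4) is at most $\widehat\phi_l(U)$. ∎

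**Proof of Theorem 2.** Condition (6) implies the condition of Theorem 1 with $\eta=\kappa/5$. Work on the event of that theorem and fix a regular entry. On any block contained in one of its segments, $\widehat\phi_l$ is within $\kappa/5$ of the coefficient.

Let $l_r=\lceil t_r/b\rceil$. Since $\Delta\ge4b$, these indices lie in $[5,\lfloor n/b\rfloor-3]$ and differ by at least 4. The blocks $B_{l_r-1}$ and $B_{l_r+1}$ lie in the two segments adjacent to $t_r$. Their estimates differ by at least $3\kappa/5$, so $l_r$ is flagged.

If $|l-l_r|\ge2$ for all $r$, then $B_{l-1}$ and $B_{l+1}$ lie in one segment. Their estimates differ by at most $2\kappa/5$, so $l$ is not flagged.

There is therefore exactly one run per break, and it starts at $l_r-1$ or $l_r$. The reported time is within $b$ of $t_r$. ∎

**Proof of Theorem 3.** (a) Consider the pairs of Lemmas 6 and 7, together with the pair given by $\Gamma=I$ and $a=0$, for which $H^2\le\kappa^2/4$. If $L<80k$, then $(cL/k)^k\le1$ and Lemma 6 is not needed. The best available pair thus satisfies
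$$H^2(P_0,P_1)\le\min\{1/16,\ C\kappa^2/\psi\}.\tag{12}$$

*Embedding.* We take $q=1$. Larger $q$ is handled by adding zero lags and independent standard normal initial values. Form $\lfloor p/d\rfloor$ groups of $d$ coordinates.

Each group has a state, 0 or 1, at each time $t$. Given the states, draw parameters and a pair $(X_t,v_t)$ from $P_0$ or $P_1$ accordingly, independently over times and groups. Store $X_t$ in the group's first $2k+1$ coordinates of $y_{t-1}$, and $v_t$ in its last coordinate of $y_t$. Fill all unused positions with independent standard normal variables.

Given the parameters, this is a model (1). The coordinates holding $X_t$ are pure noise with covariance $\Gamma_t$. The covariance of the trajectory is block diagonal over the pairs $(X_t,v_t)$, so A1 holds with an absolute constant.

*States.* Let $g=\min(\Delta,h)$. We may assume $g\ge1$. Form $\lfloor n/(4\Delta)\rfloor$ consecutive cells of length $4\Delta$. In each cell and group, the state is

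- 0 for the first $\Delta$ steps;
- 1 for the next $\Delta$ steps;
- equal to one fair bit for the next $g$ steps;
- 0 for the rest of the cell.

The state is 0 after the last cell, and the $N$ bits are independent. In every group, the coefficient of $x$ in the equation for $v$ is regular.

*Testing.* Let $t^*$ be the first time governed by a given bit. If the bit is 0, then $t^*$ is a break. If it is 1, all breaks are at distance at least $g$ from $t^*$. Estimates with all Hausdorff errors below $g/2$ therefore reveal every bit.

Each bit is observed only through its own $g$ independent draws from $P_0$ or $P_1$. By Le Cam's inequality, its Bayes error is at least
$$\tfrac14(1-H^2/2)^{2g}\ge\tfrac14e^{-2gH^2}\ge\tfrac14N^{-1/2},$$
where we used (12) and took $c$ small. The $N$ testing problems are independent, so all bits are recovered with probability at most
$$(1-\tfrac14N^{-1/2})^N\le e^{-\sqrt N/4}.$$
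This is an average over deterministic parameter sequences, so one of them satisfies the claim.

(b) Start from a pair satisfying (12) for the jump $\sqrt{\Lambda_1}\kappa$, and multiply $X$ by $\sqrt{\Lambda_1}$. The coefficients become $0$ and $\kappa$, and $I\preceq\Gamma\preceq\Lambda_1^2I$. For $\kappa\le\kappa_0$, (12) remains valid with different constants.

Add independent standard normal vectors $w_1,\dots,w_D\in\mathbb R^{2k+1}$. Draw a further parameter $J$ uniformly from $\{1,\dots,D\}$, and generate
$$X=(\Gamma-I)^{1/2}w_J+\tilde\epsilon,\qquad\tilde\epsilon\sim N(0,I).$$
Given $(\Gamma,a)$, compare the law of $(w,X)$ with the product of its marginals. The likelihood ratio is $D^{-1}\sum_{j\le D}f(w_j,X)$, where $f$ is the corresponding ratio for $D=1$. Under the product law and given $X$, these terms are independent with mean one. A Gaussian integral along each eigenvector of $\Gamma$ gives $\mathbb Ef^2=\det\Gamma$. The chi-squared divergence is therefore $(\det\Gamma-1)/D\le C^k/D$.

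The response $v$ is generated from $X$ in the same way under both laws. By convexity, the law of $(w,X,v)$ in state $i$ is within squared Hellinger distance $C^k/D$ of $N(0,I)\otimes P_i$. Since $\psi\le e^k/\kappa$, we can choose $D\le C^k\kappa^{-3}$ so that the two new laws satisfy $H^2\le\min\{1,C\kappa^2/\psi\}$.

Store $w$, $X$ and $v$ at times $t-2$, $t-1$ and $t$, for $t=1,\dots,n+1$, using state 0 at time $n+1$. Discard what falls outside times $0,\dots,n$. A group now occupies at most $C^k\kappa^{-3}$ coordinates, $\Sigma_t=I$, and each row has at most $2k+1$ nonzero entries.

Given the parameters, the triples are independent. Each is the image of a standard normal vector under a map whose norm and inverse norm are bounded by absolute constants, so A1 holds. The argument of (a) now applies. ∎

**Proof of Corollary 1.** (a) Let $\rho$ denote the displayed ratio. If $\rho\to\infty$, take $b=\lfloor\Delta/\sqrt\rho\rfloor$ and $\alpha=1/\rho$. Eventually,
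$$b\ge\tfrac12\sqrt\rho\,L^k\kappa^{-2}\log(np/\Delta),\qquad\log\frac{np}{\alpha b}\le\log(np/\Delta)+\log(2\rho^{3/2}).$$
Hence (6) holds, and $b/\Delta\to0$.

Conversely, $N\ge2$ and $np/\Delta\le16(2k+2)N$, so $\log N\ge c_k\log(np/\Delta)$. If $\rho$ is small, then $h\ge\Delta$. By Theorem 3, the error is then at least $\Delta/2$ with probability at least $1/4$.

(b) If $k\le c\log\Delta$, then (6) eventually holds with $b=\lfloor\Delta^{0.9}\rfloor$ and $\alpha=1/(np)$. If $k\ge C\log\Delta$, then $h\ge\Delta$ eventually, because $\psi\ge e^{ck}$. ∎

**Proof of Theorem 4.** Implied constants may depend on $k$.

*Preliminaries.* Take $(\lambda,z)$ as in Lemma 5, in dimension one, and let $\pi$ be the density of $\lambda$. It is strictly decreasing, so $\mathbb E\lambda<3/2$. Define
$$g(\lambda)=\frac{\lambda-\mathbb E\lambda}{3/2-\mathbb E\lambda},\qquad A=\max_{[1,2]}|g|\ge1,\qquad\rho(z)=\mathbb E[g(\lambda)\mid z].$$
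Then $\mathbb Eg(\lambda)=0$ and $\int_1^2g=1$. Lemma 5 with $\nu(du)=\{1-g(u)\}du$ gives
$$z^2\,\mathbb E[G(\lambda)\mid z]=1-\rho(z),\qquad G(\lambda)=\frac{(\lambda-1)(2-\lambda)}{4(3/2-\mathbb E\lambda)}\ge0.\tag{13}$$

*The reduction.* Given a parity sample $(\sigma,\ell)$, independently draw $\lambda_l$ with density $\pi(1+\sigma_lg/A)$ and then $z_l\sim N(0,1/\lambda_l)$, for $l\le p-2$. Draw independent standard normal $x$ and $\epsilon$, and set
$$v=\vartheta x+\epsilon,\qquad\vartheta=\kappa(1-2A^k\ell).$$
Under both hypotheses the $\lambda_l$ are independent with density $\pi$, and $\mathbb E[\sigma_l\mid z_l]=\rho(z_l)/A$. Thus $\mathbb E[\vartheta\mid z]=\kappa f(z)$, where $f=1$ under the null and $f=1-\prod_{l\in S}\rho(z_l)$ under the alternative.

*Two comparison laws.* Both have the same law of $z$ as above. Under the null, compare the output with $v=\kappa x+\epsilon$.

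Under the alternative, put $T=kA^k$ and draw $J$ uniformly from $S$. Given $(\lambda,J)$, draw signs $\varsigma_1,\varsigma_2$, independently of $z$. Choose their law to be invariant under a joint sign change, with
$$\mathbb E[\varsigma_1\varsigma_2\mid\lambda,J]=A^{-k}\prod_{l\in S,\ l<J}g(\lambda_l).$$
Let $(x,v)$ be conditionally $N(m,\tau I_2)$, where
$$m_i=\varsigma_i\sqrt{\kappa TG(\lambda_J)}\;z_J,\qquad\tau=1-\kappa T\{1-g(\lambda_J)\}.$$
For small $\kappa$ this is well defined. The equation for $v$ has coefficient zero on $x$ and companions in $S$. By (13) and a telescoping sum,
$$\mathbb E[m_i^2+\tau-1\mid z]=0,\qquad\mathbb E[m_1m_2\mid z]=\kappa\sum_{j\in S}\{1-\rho(z_j)\}\prod_{l\in S,\ l<j}\rho(z_l)=\kappa f(z).\tag{14}$$

*Closeness.* Consider the region where $|x|$, $|v|$ and, under the alternative, all $|z_l|$ with $l\in S$ are at most $L$. Its complement has probability $O(e^{-cL^2})=O(\kappa^4)$ under every law involved. On this region we compute conditional densities of $(x,v)$ relative to $N(0,I_2)$.

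For $v=\vartheta x+\epsilon$, the ratio is
$$\exp(\vartheta xv-\vartheta^2x^2/2)=1+\vartheta xv+O(\kappa^2L^4).$$
For the equal mixture of $N(\pm m,\tau I_2)$, it is
$$\frac1\tau\exp\Big\{\frac{(\tau-1)(x^2+v^2)-\|m\|^2}{2\tau}\Big\}\cosh\frac{m_1x+m_2v}\tau.$$
Since $m_i=O(\sqrt\kappa L)$ and $\tau-1=O(\kappa)$, this equals
$$1+\tfrac12(m_1^2+\tau-1)(x^2-1)+\tfrac12(m_2^2+\tau-1)(v^2-1)+m_1m_2xv+O(\kappa^2L^8).$$
Average given $z$ and use (14). Under either hypothesis, the output and its comparison law both have density ratio $1+\kappa f(z)xv+O(\kappa^2L^8)$. This is at least $1/2$ for small $\kappa$. Their squared Hellinger distance is therefore $O(\kappa^4L^{16})$.

*Conclusion.* Generate $\Delta$ triples $(z,x,v)$ in which $z$ has the law above and $x,v$ are independent standard normal. Follow them by the $\Delta$ outputs of the reduction. Arrange the triples as in the proof of Theorem 3(a), with $v$ in coordinate 1 and $x$ in coordinate 2.

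The resulting trajectory is within total variation distance $O(\sqrt{\Delta\kappa^4L^{16}})=O(\sqrt\kappa L^8)$ of a mixture of models (1). For small $\kappa$, each of these models satisfies A1 with $\Lambda=3$, because its covariance is within $O(\sqrt\kappa)$ in operator norm of a diagonal matrix with entries in $[1/2,1]$.

Entry $(1,2)$ is regular in all of these models. It has one break under the null and none under the alternative. Choose $\kappa_k$ so that the total variation distance is at most $1/12$. The algorithm's answer then solves the parity problem with error probability at most $1/3$. ∎
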